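# Functional Rational Regression and the Limits of Sparse Designs

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine which models for the conditional mean of a scalar response, given a functional predictor, are identified from a bounded number of noisy measurements per subject, when only moment conditions are placed on predictor and response. For smooth, weakly continuous models with a free intercept, identification holds if and only if the regression functionals are ratios of functional polynomials of bounded degree. For a smooth, weakly continuous functional that is not such a ratio, and any number of measurements, there are predictors with smooth paths for which the data exclude no functional close to it. We also obtain a converse for the functional polynomial model: a shift-invariant vector space of weakly continuous functionals, containing the constants, is identified by $N$ measurements exactly when it consists of polynomials of degree at most $N/2$. For bounded predictors, ratios of degrees $p$ and $q$ need exactly $p+q+\max(p,q)$ measurements. If their kernels lie in a Sobolev ball and their denominators are bounded away from zero, they can then be estimated with squared error of order $n^{-1/2}$ from $n$ subjects. For generalized linear models with bounded index and bi-Lipschitz link, we bound the identification error on both sides through rational approximation of the link.

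*Some key words:* Functional Data Analysis; Identifiability; Longitudinal Data; Minimax Rate; Polynomial Regression; Rational Approximation.

## 1. INTRODUCTION

In a longitudinal study the number of subjects may be very large while each trajectory is seen only a few times. No single trajectory can then be reconstructed, and a regression on the trajectory must be learned by pooling subjects. For the functional linear model this is well understood (Yao et al., 2005; Zhou et al., 2023). Yan & Yao (2026) obtained its minimax rates from sparse to dense designs without assuming a Gaussian predictor.

Nonlinear models have been fitted to sparse data under stronger assumptions. James (2002) used normal random coefficients for generalized linear models, and the additive model of Müller & Yao (2008) rests on independent principal component scores. Our starting point is the paper of Yao & Müller (2010), who introduced functional quadratic and polynomial regression. They observed that their quadratic estimator, unlike the linear one, needs the scores to have Gaussian fourth moments once the design is sparse. Later theory for polynomial models, such as Horváth & Reeder (2013) and Holzleitner & Pereverzyev (2024), concerns fully observed curves.

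One would like to know when such assumptions belong to the method and when they belong to the problem. Suppose, for example, that the probability of disease is a logistic function of a weighted average of a biomarker trajectory, and that the biomarker is recorded at ten random times. Would an infinite cohort reveal the regression? For a vector covariate with independent additive errors, replicates suffice without a model for the covariate (Huang & Wang, 2001). For a functional predictor we show that the answer can be no, for ten measurements or any other fixed number, even without measurement error.

In this paper we settle the question for all smooth, weakly continuous models with a free intercept. Such a model is identified from boundedly many measurements, for every predictor distribution, if and only if its members are ratios of functional polynomials of bounded degree. Sufficiency follows from a short estimating equation. The main result is necessity: a purely statistical requirement forces an algebraic form on an otherwise arbitrary functional. The same approach shows that, among shift-invariant vector spaces of weakly continuous functionals containing the constants, only polynomial models can be identified. To our knowledge no description of the identifiable models has been given before.

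The closest earlier results treat particular models. Bullins et al. (2016) bounded the precision with which linear predictors can be learned from a few attributes per example, and Cesa-Bianchi et al. (2011) used products of independent noisy copies to estimate polynomial features without bias. Weighting to remove a denominator appears in Huang & Wang (2001). Our proofs borrow symmetrization from Minsky & Papert (1969). They also use the duality between indistinguishable distributions and low-degree approximation (Bogdanov et al., 2016), which Sherstov (2013) developed for rational approximation of Boolean functions. That separately rational functions are rational is classical; see Palais (1978).

## 2. FUNCTIONAL POLYNOMIAL AND RATIONAL REGRESSION

### 2·1. *From polynomial to rational regression*

Let $\mathcal T=[0,1]$ and $H=L^2(\mathcal T)$. The predictor $X$ is a measurable process with paths in a domain $\mathcal X$, which is either $H$ or $\mathcal B=\{x\in H:|x|\le1\}$. Throughout, $EY^2<\infty$ and $\|X\|$ has moments of all orders. A *model* $\mathcal M$ is a set of functionals on $\mathcal X$, and $m$ is a *regression functional* of a law if $E(Y\mid X)=m(X)$.

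After the mean function is absorbed into the kernels, the model of Yao & Müller (2010) consists of the functionals

$$P(x)=\gamma_0+\sum_{j=1}^p\int_{\mathcal T^j}\gamma_j(t_1,\ldots,t_j)\,x(t_1)\cdots x(t_j)\,dt_1\cdots dt_j,\qquad(1)$$

with square integrable $\gamma_j$. Slightly more generally, a *polynomial of degree at most $p$* is a continuous functional on $H$ whose restriction to each finite-dimensional subspace is a polynomial of degree at most $p$. Continuity at the origin and extrapolation along lines give $|P(x)|\le C(1+\|x\|)^p$.

The *functional rational model* $\mathcal R_{p,q}$ is

$$E(Y\mid X)=\frac{P(X)}{Q(X)},\qquad \deg P\le p,\quad\deg Q\le q,\quad Q>0\text{ on }\mathcal X.\qquad(2)$$

The polynomial model is the case $q=0$. The *degree* of a univariate rational function is the larger of the degrees of its numerator and denominator in lowest terms.

### 2·2. *Sparse designs and identification*

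For independent subjects $i=1,\ldots,n$ we observe $Y_i$, the times $T_{ij}$ and

$$U_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad j=1,\ldots,N.\qquad(3)$$

The times are uniform on $\mathcal T$. The errors are identically distributed with mean zero and finite variance $\sigma^2\ge0$. All times, errors and pairs $(X_i,Y_i)$ are mutually independent.

A model is *identified by $N$ measurements* if, whenever two laws of $(X,Y)$ with regression functionals $m_0,m_1\in\mathcal M$ give the same distribution of the data, $m_0(X)=m_1(X)$ almost surely under both laws. Only the values at curves that occur are at issue, so a singular covariance is not itself an obstacle. Let $N(\mathcal M)\le\infty$ be the least $N$ that identifies $\mathcal M$.

Two laws are *$N$-equivalent* if they give the same distribution to $\{Y,X(t_1),\ldots,X(t_N)\}$ for all $t_1,\ldots,t_N$. Our counterexamples to identification are $N$-equivalent laws, so they apply to every error distribution and every independent design. Our positive results allow the error distribution to be unknown.

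### 2·3. *Estimating equations*

For $k\le N$, $l\in\{0,1\}$ and $\phi_1,\ldots,\phi_k\in H$, conditioning on $(X_i,Y_i)$ gives

$$E\Big\{Y_i^l\prod_{j=1}^kU_{ij}\phi_j(T_{ij})\Big\}=E\Big(Y^l\prod_{j=1}^k\langle X,\phi_j\rangle\Big).$$

Project $X$ on the first $K$ elements of an orthonormal basis and let $K\to\infty$. By dominated convergence, the distribution of the data determines

$$E\{A(X)Y-B(X)\}\quad\text{for all polynomials }A,B\text{ of degree at most }N.\qquad(4)$$

Now let two laws have regression functionals $m_i=P_i/Q_i\in\mathcal R_{p,q}$, $i=0,1$, and consider

$$(P_1Q_0-P_0Q_1)(Q_0Y-P_0).\qquad(5)$$

Its expectation is zero under the first law and $E\{Q_0^2Q_1(m_1-m_0)^2\}$ under the second. It has the form (4) once $N$ reaches

$$N_{p,q}=p+q+\max(p,q).$$

The same holds with the laws interchanged, so $N(\mathcal R_{p,q})\le N_{p,q}$.

## 3. INFERENCE FOR FUNCTIONAL RATIONAL REGRESSION

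The least squares criterion for (2) is not of the form (4). We therefore compare candidates in pairs, in the spirit of estimation by testing (Birgé, 2006), using a symmetric version of (5).

Take $\mathcal X=\mathcal B$ and $N\ge N_{p,q}$. Let $\mathcal W$ be the first-order Sobolev space with reproducing kernel $K(s,t)=1+\min(s,t)$, and fix $L\ge2$. Let $\Theta$ consist of the pairs $\theta=(P,Q)$ of the form (1), with degrees at most $p$ and $q$, such that $Q\ge1/L$ on $\mathcal B$ and each kernel of order $j\ge0$ has norm at most $L$ in $\mathcal W^{\otimes j}$. Write $m_\theta=P/Q$.

For $\theta,\theta'\in\Theta$ put

$$A=(P'Q-PQ')(Q+Q'),\qquad B=(P'Q-PQ')(P+P').$$

These have the form (1), with kernels that are sums of tensor products of the original ones. For a polynomial $A$ with kernels $\gamma_j$, an unbiased substitute for $A(X_i)$ is $A[i]=\sum_j\gamma_j(T_{i1},\ldots,T_{ij})U_{i1}\cdots U_{ij}$. Define

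$$\hat S(\theta,\theta')=\frac1n\sum_{i=1}^n\big(A[i]Y_i-B[i]\big).\qquad(6)$$

The estimator is $\hat m=m_{\hat\theta}$, where $\hat\theta$ minimizes $\sup_{\theta'}\hat S(\theta,\theta')$ to within $1/n$. For measurability, both arguments range over a countable dense subset of $\Theta$. We make no claim about the cost of this minimization.

## 4. THEORETICAL PROPERTIES

The assumptions are listed in Appendix A1. Condition (A1) is weak continuity. It holds for continuous functions of finitely many scores $\langle x,\phi_k\rangle$ and for their uniform limits on bounded sets, which include (1). Condition (A2) is infinite differentiability on finite-dimensional subspaces. Condition (A3) holds when the model has a free intercept, either additive or inside a continuous, strictly increasing link. A curve is called smooth if it is infinitely differentiable.

The main result concerns a single functional and involves no model.

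THEOREM 1. *Let $m$ be a weakly continuous and smooth functional on $H$, as in (A1) and (A2). For each $N$, exactly one of the following holds.*

*(a) The functional $m$ belongs to $\mathcal R_{N,N}$.*

*(b) There is a finite set $\mathcal S$ of smooth curves with the following property. Let $\pi$ be any law with regression functional $m$ under which $X$ has support $\mathcal S$ and the conditional distributions of $Y$ are nondegenerate and mutually absolutely continuous. Then there are $\delta,C>0$ such that every functional $m'$ with $\max_{\mathcal S}|m'-m|<\delta$ is the regression functional of a law $\pi'$ that is $N$-equivalent to $\pi$, with*

$$|d\pi'/d\pi-1|\le C\max_{\mathcal S}|m'-m|.$$

*If (b) holds and $m$ is real analytic along every line, then for any $k$ the set $\mathcal S$ can be chosen in any $C^k$-neighbourhood of any smooth curve.*

In case (b) the data carry no local information about the regression. Every small change of $m$ is concealed exactly by a comparably small reweighting of the population. The true law may have normal, Bernoulli or Poisson responses, where the range of $m$ permits. It may also have independent principal component scores, as the uniform distribution on the set $\mathcal S$ of the proof does. For analytic $m$, a known bound on the derivatives of the trajectories does not help.

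Let $r(\mathcal M)\le\infty$ be the least $r$ with $\mathcal M\subset\mathcal R_{r,r}$.

THEOREM 2. *Let $\mathcal M$ be a model on $H$ whose members are weakly continuous and smooth, and which has a free intercept, as in (A1)–(A3). Then*

$$r(\mathcal M)\le N(\mathcal M)\le3\,r(\mathcal M).$$

*In particular, some finite number of measurements identifies $\mathcal M$ if and only if $\mathcal M$ consists of ratios of polynomials of bounded degree.*

Thus single-index models with an unspecified smooth link, additive models with unspecified smooth components in a prescribed basis, and logistic neural networks applied to scores are not identified by any fixed number of measurements. The next result gives exact counts and shows that polynomial models are maximal.

THEOREM 3. *(i) If $\mathcal X=\mathcal B$, or if $\mathcal X=H$ and $q$ is even, then $N(\mathcal R_{p,q})=p+q+\max(p,q)$. The same number is needed when $P$ and $Q$ depend only on $\int x(t)\,dt$.*

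*(ii) Let $\mathcal M$ be a vector space of weakly continuous functionals on $H$ that contains the constants and is closed under the shifts $m\mapsto m(\cdot+\mu)$, $\mu\in H$. Then $N$ measurements identify $\mathcal M$ if and only if every member is a polynomial of degree at most $N/2$.*

By part (i), the factor 3 in Theorem 2 cannot be reduced. Shift invariance in part (ii) means that the form of the model does not depend on how the predictor is centred. Within that class, four or five measurements support functional quadratic regression and nothing of a different form.

Identification is accompanied by a uniform rate of estimation. Write $\|\cdot\|_X$ for the $L^2$ norm under the distribution of $X$.

THEOREM 4. *Fix $N$, $L\ge2$ and $p,q$ with $p+q\ge1$, and consider laws with $|X|\le1$ and $EY^2\le1$.*

*(i) If $N\ge N_{p,q}$, then, whatever the true regression functional $m$,*

$$E\|\hat m-m\|_X^2\le C\inf_{\theta\in\Theta}\|m_\theta-m\|_X^2+Cn^{-1/2},$$

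*where $C$ depends only on $p,q,L$ and $\sigma$.*

*(ii) Let the measurement errors be normal with $\sigma>0$. The minimax risk over the laws with $m\in\{m_\theta:\theta\in\Theta\}$ has exact order $n^{-1/2}$ if $N\ge N_{p,q}$, and is bounded away from zero if $N<N_{p,q}$.*

The classification has three limits. First, it requires identification for all predictor distributions; restricting them, for instance to Gaussian laws, can identify more. Second, it concerns models for the conditional mean, and $\pi'$ need not have independent additive response errors even if $\pi$ does. For binary responses the mean determines the conditional law, so this distinction disappears. Third, (A1) excludes point evaluations and nonlinear terms of the form $\int F\{t,x(t)\}\,dt$.

## 5. APPLICATION TO GENERALIZED FUNCTIONAL LINEAR MODELS

Consider the model with known link $g$ (James, 2002; Müller & Stadtmüller, 2005),

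$$E(Y\mid X)=g\{\eta(X)\},\qquad\eta(x)=\alpha+\int_{\mathcal T}\beta(t)x(t)\,dt,\qquad\alpha\in\mathbb R,\ \beta\in H.\qquad(7)$$

To measure how badly identification can fail, restrict (7) to $\mathcal X=\mathcal B$ and $|\alpha|+\int|\beta|\le1$. Let $\Delta_N$ be the supremum of $\|m_1-m_0\|_X$ over pairs of laws in this restricted model that give the same distribution of the data, the norm being taken under either law. Let $R_r(s)$ be the least uniform error with which $g$ can be approximated on $[-s,s]$ by a rational function of degree at most $r$.

THEOREM 5. *(i) Let $g$ be continuous and strictly increasing on $\mathbb R$. Model (7) on $H$ is identified by $N$ measurements if and only if $g$ is rational of degree at most $N-1$.*

*(ii) Suppose that $\kappa(u-u')\le g(u)-g(u')\le u-u'$ for $-1\le u'<u\le1$, where $\kappa>0$. Then $\Delta_N\ge\kappa R_N(1/2)$ for every $N$. For integers $r\ge1$, $k\ge3$ and $N\ge(2k+1)r$,*

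$$\Delta_N\le12\,\kappa^{-1}R_r(1)^{1-2/k}.$$

A strictly increasing rational function on $\mathbb R$ is unbounded. Hence no binary regression with a continuous, strictly increasing link into $(0,1)$ is identified by a fixed number of measurements, and the counterexamples can be taken with Bernoulli responses. This answers the question raised in the introduction.

Part (ii) shows that the failure can nevertheless be small. For the broken-line link $g(u)=(3u+|u|)/4$, polynomials of degree $N$ approximate only to order $1/N$. By Newman (1964), the rational approximation error of $|u|$ on $[-1,1]$ lies between $\exp(-9N^{1/2})/2$ and $3\exp(-N^{1/2})$ for large $N$. Adding a linear term changes the degree by at most one, so for this link $-\log\Delta_N$ has exact order $N^{1/2}$.

## APPENDIX

### A1. Technical Assumptions and Auxiliary Results

(A1) If $x_k\in\mathcal X$ and $x_k\to x$ weakly in $H$, then $m(x_k)\to m(x)$.

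(A2) The restriction of $m$ to each finite-dimensional subspace of $H$ is infinitely differentiable.

(A3) For every $m\in\mathcal M$ and $x\in H$ there are $m^{(k)}\in\mathcal M$ converging pointwise to $m$ with $m^{(k)}(x)\ne m(x)$.

We use the following standard facts.

(F1) *Hypercontractivity* (O'Donnell, 2014, Ch. 10). A polynomial $A$ of degree at most $N$ in independent Bernoulli$(u)$ variables, $0<u<1$, satisfies $\|A\|_4\le C\|A\|_2$, where $C$ depends only on $u$ and $N$. By Hölder's inequality, also $\|A\|_2\le C^2\|A\|_1$.

(F2) *Stiemke's alternative* (Stiemke, 1915). A linear subspace of $\mathbb R^k$ either contains a nonzero nonnegative vector or is orthogonal to a strictly positive vector.

(F3) *Krull's theorem* (Atiyah & Macdonald, 1969, Theorem 10.17). Let $I$ be an ideal of a Noetherian ring and $M$ a finitely generated module. Each element of $\bigcap_kI^kM$ is annihilated by an element of $1+I$.

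(F4) *Equioscillation* (Trefethen, 2013, Theorem 24.1). A continuous function on a compact interval has a best rational approximant of degree at most $N$. If its degree is $N-e$, the error attains its maximum modulus with alternating signs at $2N+2-e$ points.

(F5) If a nonzero polynomial $c$ satisfies $(-1)^jc(u_j)\ge0$ at points $u_0<\cdots<u_\ell$, then $\deg c\ge\ell$. Otherwise its $\ell$th divided difference, a sum of terms of one sign, would vanish, and $c$ would have $\ell+1$ zeros.

*Cubes of curves.* Let $x,v$ be smooth with $x,x+v\in\mathcal X$. For each $d$ choose smooth functions $0\le\chi_l\le1$, supported in $((l-1)/d,l/d)$, with $\int\chi_l\ge(1-1/d)/d$. Put

$$x_z=x+v\sum_{l=1}^dz_l\chi_l,\quad z\in\{0,1\}^d,\qquad F(z)=m(x_z),\qquad f(u)=m(x+uv).$$

Indices and primes on $m$ carry over to $F$ and $f$.

Let $V$ be the space of polynomials of degree at most $N$ on $\{0,1\}^d$. It is spanned by the functions of at most $N$ coordinates. Since $x_z(t)$ depends on at most one coordinate, two laws $\pi,\pi'$ of $(z,Y)$ give $N$-equivalent laws of $(x_z,Y)$ whenever

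$$\sum_zA(z)\pi(z,dy)=\sum_zA(z)\pi'(z,dy)\quad\text{for all }A\in V.\qquad(8)$$

Let $E_u$ and $\|\cdot\|_{k,u}$ refer to independent Bernoulli$(u)$ coordinates. Under (A1),

$$\|F-f(u)\|_{4,u}\to0\qquad(d\to\infty).\qquad(9)$$

Indeed, for $\phi\in H$ the mean of $\langle x_z,\phi\rangle$ tends to $\langle x+uv,\phi\rangle$, and its variance is at most $\|v\|_\infty^2\|\phi\|^2/d$. The curves lying pointwise between $x$ and $x+v$ form a weakly compact, weakly metrizable set, on which $m$ is continuous and bounded. So $F\to f(u)$ in probability and boundedly.

*Rationality on lines.* For distinct nodes $u_1,\ldots,u_{2N+2}$, let $D$ be the determinant of the linear map

$$(a,b)\mapsto\{b(u_j)-a(u_j)f(u_j)\}_{j=1}^{2N+2}\qquad(10)$$

on pairs of univariate polynomials of degree at most $N$. For continuous $m$ on $H$ we have the following fact.

(F6) If $D=0$ for all nodes in $(0,1)$ and all curves $x,v$ that are polynomials in $t$, then $m$ is rational of degree at most $N$ on every line in $H$.

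To see this, extend $D=0$ to all real nodes by an affine change of parameter, and to all $x,v\in H$ by continuity. Functions whose evaluation determinants all vanish are linearly dependent. Hence $af=b$ on $\mathbb R$ for some $(a,b)\ne0$, and necessarily $a\ne0$.

LEMMA 1. *Assume (A1), and let $D\ne0$ for some smooth $x,v$ and some nodes in $(0,1)$. Then, for all large $d$, no nonzero $A\in V$ has $AF\in V$.*

*Proof of Lemma 1.* Suppose that $A$ and $B=AF$ lie in $V$. Write $A$ in multilinear form and expand it about $(u,\ldots,u)$:

$$A(z)=\sum_{|S|\le N}a_S(u)\prod_{l\in S}(z_l-u),\qquad\|A\|_{2,u}^2=\sum_{|S|\le N}\{u(1-u)\}^{|S|}a_S(u)^2.$$

Each $a_S$ is a polynomial of degree at most $N$. Define $b_S$ from $B$ in the same way. By (F1) and (9), at each node,

$$\|B-f(u_j)A\|_{2,u_j}\le\|A\|_{4,u_j}\|F-f(u_j)\|_{4,u_j}=o(1)\,\|A\|_{2,u_j},$$

uniformly in $A$. The weights $\{u_j(1-u_j)\}^{|S|}$ are bounded above and below independently of $d$. Therefore

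$$\sum_S\sum_j\{b_S(u_j)-a_S(u_j)f(u_j)\}^2\le o(1)\sum_S\sum_ja_S(u_j)^2.$$

The map (10) is invertible and does not depend on $d$. Applying it to each pair $(a_S,b_S)$ bounds the left side below by $c\sum_S\sum_ja_S(u_j)^2$, with $c>0$ fixed. For large $d$ all $a_S(u_j)$ thus vanish, and $A=0$. □

LEMMA 2. *Let $m$ be continuous on $H$, satisfy (A2), and be rational of degree at most $N$ on every line. Then $m\in\mathcal R_{N,N}$.*

*Proof of Lemma 2.* In Steps 1–3, $f$ is a smooth function on $\mathbb R^k$ that is rational of degree at most $N$ on every line.

*Step 1: $Qf=P$ for some polynomials with $Q\ne0$.* We use induction on $k$, the case $k=1$ being the hypothesis. Write the argument as $(w,u)\in\mathbb R^{k-1}\times\mathbb R$. Let $r$ be the largest degree of $f(w,\cdot)$, attained at $w_0$.

The $2r+2$ functions $u^j$ and $u^jf(w,u)$, $0\le j\le r$, are linearly dependent for every $w$. At $w_0$ the relation is unique up to scale. Choose $u_1,\ldots,u_{2r+1}$ at which their evaluation matrix for $w_0$ has rank $2r+1$. For every $(w,u)$ the evaluation determinant at $u_1,\ldots,u_{2r+1},u$ vanishes. Expanding it along the last row gives

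$$a(w,u)f(w,u)=b(w,u),$$

where $a$ and $b$ are polynomials in $u$ and in the $f(w,u_i)$. The cofactors do not all vanish at $w_0$, so $a(w_0,\cdot)\ne0$, and by continuity $a$ is nonzero on an open set. Each $f(\cdot,u_i)$ is rational by induction. Clearing denominators proves the claim.

After cancelling common factors we may take $P$ and $Q$ coprime; the identity persists by continuity. Then $Q$ divides every polynomial $\tilde Q$ for which $\tilde Qf$ is a polynomial.

*Step 2: both degrees are at most $N$.* This is clear if $P=0$. Otherwise take as last coordinate a direction in which the leading homogeneous parts of $P$ and $Q$ are nonzero. Their resultant in that coordinate is a nonzero polynomial in the others. So on some line they restrict to coprime polynomials of unchanged degrees, and the hypothesis on lines applies.

*Step 3: $Q$ has no real zero.* Let $I$ be the ideal of polynomials vanishing at a point $y$. Replacing $f$ by its Taylor polynomials at $y$ shows that $P\in(Q)+I^l$ for all $l$. By (F3), applied to the quotient by $(Q)$, there is a polynomial $G$ with $G(y)=1$ such that $Q$ divides $GP$. Then $Q$ divides $G$, so $Q(y)\ne0$. We normalize by $Q(0)=1$, which makes $Q$ positive and unique, and call it the reduced denominator.

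*Step 4: passage to $H$.* Let $Q_E$ be the reduced denominator of $m$ on a finite-dimensional subspace $E$. Choose $E_0$ to maximize $q=\deg Q_{E_0}$. If $E_0\subset E\subset E'$, then $Q_{E'}|_E$ is a nonzero multiple of $Q_E$, and $Q_E|_{E_0}$ is a nonzero multiple of $Q_{E_0}$. Maximality and the normalization force $Q_{E'}|_E=Q_E$. These denominators therefore define one positive functional $Q$ on $H$. Both $Q$ and $P=Qm$ are polynomials of degree at most $N$ on each finite-dimensional subspace.

It remains to show that $Q$ is continuous. For $x\in H$ consider the linear equations

$$\tilde Q(0,0)=1,\qquad\tilde Q(w,u)\,m(w+ux)=\tilde P(w,u),\quad(w,u)\in E_0\times\mathbb R,$$

in the coefficients of polynomials with $\deg\tilde Q\le q$ and $\deg\tilde P\le N$. One solution has $\tilde Q(w,u)=Q(w+ux)$. It is the only one, because the reduced denominator of $(w,u)\mapsto m(w+ux)$ divides $\tilde Q$ and has degree at least $q$, as is seen on setting $u=0$.

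Some finite square subsystem is therefore nonsingular at $x$. Its entries are continuous in $x$, so it stays nonsingular nearby. By Cramer's rule, $Q(x)=\tilde Q(0,1)$ is continuous. □

Call $m_0$ and $m_1$ *confounded* if, on some cube with $F_0\ne F_1$, there are strictly positive probability vectors $w_0,w_1$ such that $w_0-w_1$ and $F_0w_0-F_1w_1$ are orthogonal to $V$ under counting measure. In that case let $z$ have distribution $w_i$. Let $Y$ take two fixed values enclosing the ranges of $F_0$ and $F_1$, with conditional mean $F_i(z)$. The two laws satisfy (8), and both charge a curve at which $m_0\ne m_1$. An identified model thus contains no confounded pair.

LEMMA 3. *Let $m_0,m_1$ satisfy (A1) and not be confounded. Suppose that $f_0\ne f_1$ at each of finitely many nodes $u_j\in(0,1)$, at least $N+1$ in number. Then there are polynomials $a\ne0$ and $b$, of degree at most $N$, with*

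$$a(u_j)f_0(u_j)\le b(u_j)\le a(u_j)f_1(u_j)\quad\text{for all }j.\qquad(11)$$

*Proof of Lemma 3.* By (9), $F_0\ne F_1$ for large $d$. Apply (F2) to the subspace

$$\{(B-AF_0,\ AF_1-B):A,B\in V\}.$$

A strictly positive orthogonal vector $(w_0,w_1)$ would, after normalization, confound $m_0$ and $m_1$. Hence $AF_0\le B\le AF_1$ for some $A,B\in V$ giving a nonzero vector. Here $A\ne0$, since $A=0$ forces $B=0$.

Scale so that $\max_jE_{u_j}|A|=1$. By (F1), the norms $\|A\|_{2,u_j}$ are bounded in $d$. The functions $a_d(u)=E_uA$ and $b_d(u)=E_uB$ are polynomials of degree at most $N$. By (9) and the Cauchy–Schwarz inequality, they satisfy (11) up to terms that tend to zero.

Let $s_j$ be the sign of $f_1(u_j)-f_0(u_j)$. Since $A(F_1-F_0)\ge0$, we have $s_jA=|A|$ outside an event whose Bernoulli$(u_j)$ probability tends to zero. The Cauchy–Schwarz inequality now gives $s_ja_d(u_j)=E_{u_j}|A|+o(1)$. The polynomials $a_d,b_d$ are bounded at $N+1$ nodes, so a subsequence converges. The limit satisfies (11) and has $\max_j|a(u_j)|=1$. □

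LEMMA 4. *Let $m$ and $m^{(k)}$ satisfy (A1), with no $m^{(k)}$ confounded with $m$. Suppose that at nodes $0<u_1<\cdots<u_{2N+2}<1$ the differences $f^{(k)}(u_j)-f(u_j)$ tend to zero and have fixed signs $s_j=\pm1$. Then $D=0$. If also $f$ is rational of degree $r\le N$ on $[0,1]$, and $(s_j)$ has $\ell$ sign changes, then $N\ge r+\ell$.*

*Proof of Lemma 4.* Apply Lemma 3 to $m$ and $m^{(k)}$, normalize by $\max_j|a(u_j)|=1$, and pass to a convergent subsequence. The limit has $a\ne0$, and $af=b$ and $s_ja\ge0$ at every node. So $D=0$.

Write $f=b_*/a_*$ in lowest terms, with $a_*>0$ on $[0,1]$. The polynomial $ab_*-ba_*$ has degree at most $2N$ and $2N+2$ zeros, so it vanishes. Hence $(a,b)=(ca_*,cb_*)$ for a nonzero polynomial $c$ of degree at most $N-r$. Since $s_jc(u_j)\ge0$, (F5) gives $\deg c\ge\ell$. □

### A2. Proofs of the Theorems

Below, $\xi(x)=\int x(t)\,dt$.

*Proof of Theorem 1.* Suppose (a) holds, with $m=P/Q$. The expectation of $Q(X)Y-P(X)$ is zero under regression functional $m$, and nonzero under $m+c$ for any $c\ne0$. By (4), statement (b) fails.

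Suppose (a) fails. By Lemma 2 and (F6), $D\ne0$ for some nodes in $(0,1)$ and some polynomial curves $x,v$. Then $v\ne0$, so the curves $x_z$ are distinct. Take $d$ as in Lemma 1 and let $\mathcal S=\{x_z\}$.

Regard $\pi$ as a law of $(z,Y)$, with marginal $w(z)>0$. The minimum of the finitely many measures $\pi(z,\cdot)$ is equivalent to each of them, so it charges two disjoint bounded intervals. Its normalized restrictions to these intervals are probability measures $\lambda_\pm$ with distinct means $y_\pm$, and $\lambda_\pm\le C\pi(z,\cdot)$ for all $z$.

Consider the linear map

$$\Lambda_F(h_+,h_-)=(y_+-F)h_++(y_--F)h_-,\qquad h_\pm\in V^\perp.$$

If a function $A$ on the cube is orthogonal to its range, then both functions $(y_\pm-F)A$ lie in $V$. Subtracting them gives $A\in V$, and then $AF\in V$. By Lemma 1, $A=0$. So $\Lambda_F$ is onto. For $F'$ near $F$, the map $\Lambda_{F'}$ is also onto, with a uniformly bounded right inverse.

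Solve $\Lambda_{F'}(h_+,h_-)=w(F'-F)$ with $|h_\pm|\le C\max|F'-F|$, and put

$$\pi'(z,dy)=\pi(z,dy)+h_+(z)\lambda_+(dy)+h_-(z)\lambda_-(dy).$$

This measure obeys the stated bound on $d\pi'/d\pi$, so it is positive when $\delta$ is small. It satisfies (8) because $h_\pm\in V^\perp$; in particular it has total mass one. Finally,

$$\int\{y-F'(z)\}\,\pi'(z,dy)=w(F-F')+\Lambda_{F'}(h_+,h_-)=0.$$

Thus $\pi'$ has regression functional $m'$, which proves (b).

For the last assertion, let $\mu$ be a smooth curve and replace $x_z$ by $\mu+\epsilon(x_z-\mu)$. The value at each time still depends on at most one coordinate. Beyond this, the argument needs only that $(A,B)\mapsto AF-B$ be injective on $V\times V$. The Gram determinant of that map is analytic in $\epsilon\in\mathbb R$ and nonzero at $\epsilon=1$. It is therefore nonzero for all sufficiently small $\epsilon>0$. □

*Proof of Theorem 2.* The upper bound follows from §2·3. If some $m\in\mathcal M$ lies outside $\mathcal R_{N,N}$, take $\mathcal S$ from Theorem 1. Let $X$ be uniform on $\mathcal S$ and let $Y$ be conditionally normal with mean $m(X)$ and unit variance. By (A3), $\mathcal M$ contains functionals arbitrarily close to $m$ on $\mathcal S$ that differ from it at a point of $\mathcal S$. By (b), $N$ measurements do not identify $\mathcal M$. □

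*Proof of Theorem 3.* (i) Sufficiency was shown in §2·3. For necessity, assume $p+q\ge1$ and take $N=N_{p,q}-1$. Let

$$P(u)=u^p/4,\qquad Q(u)=1+u^q/4.$$

These are coprime, of exact degrees $p$ and $q$. On pairs of polynomials of degrees at most $p$ and $q$, the map $(\dot P,\dot Q)\mapsto\dot PQ-P\dot Q$ thus has a one-dimensional kernel. By counting dimensions, it is onto the polynomials of degree at most $p+q$.

Fix $2N+2$ nodes in $(0,1)$. Choose $h=\dot PQ-P\dot Q$ to be nonzero at the nodes, with $p+q$ sign changes along them. For large $k$, the functionals

$$m=\frac{P(\xi)}{Q(\xi)},\qquad m^{(k)}=\frac{P(\xi)+\dot P(\xi)/k}{Q(\xi)+\dot Q(\xi)/k}$$

belong to $\mathcal R_{p,q}$ on either of the stated domains. On the segment with $x=0$ and $v=1$, the difference $f^{(k)}-f$ has the sign of $h$. Also $f$ has degree $\max(p,q)\le N$. If no $m^{(k)}$ with $k$ large were confounded with $m$, Lemma 4 would give $N\ge N_{p,q}$. Confounded pairs therefore occur for arbitrarily large $k$.

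(ii) Sufficiency follows from §2·3 with $q=0$. Conversely, let $N$ measurements identify $\mathcal M$. Lemma 4 with $m^{(k)}=m+1/k$, together with (F6), shows that every member is rational of degree at most $N$ on every line.

Fix smooth $x,v$. The restrictions $f$ form a translation-invariant vector space $\mathcal F$. If some $f\in\mathcal F$ had a complex pole, then $\sum_{j=0}^Nf(\cdot+jc)$ would have at least $N+1$ poles for large real $c$, which is impossible. So each $f$ is a polynomial, say of degree $r\le N$.

The successive differences of $f$, with the constants, span all polynomials of degree at most $r$. Hence $\mathcal F$ contains some $h$ that is nonzero at the nodes and has $r$ sign changes along them. Lemma 4, applied to $f+h/k$, gives $2r\le N$.

The Lagrange interpolation formula of degree $\lfloor N/2\rfloor$ therefore holds for $u\mapsto m(x+uv)$ whenever $x,v$ are smooth. By continuity it holds for all $x,v\in H$. Interpolating one coordinate at a time shows that $m$ is a polynomial on each finite-dimensional subspace. Restriction to lines through the origin bounds its total degree by $N/2$. □

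*Proof of Theorem 4.* (i) Let $S(\theta,\theta')=E\hat S(\theta,\theta')$ and $W_{ij}=\bigotimes_{l\le j}U_{il}K(T_{il},\cdot)$. Then

$$A[i]=\sum_j\langle\gamma_j,W_{ij}\rangle_{\mathcal W^{\otimes j}},\qquad E\{(1+Y_i^2)\|W_{ij}\|^2\}\le2\{2(1+\sigma^2)\}^j.$$

The kernels of $A$ and $B$ have uniformly bounded norms. So $\omega=\sup|\hat S-S|$ is at most a constant times the sum of the norms of finitely many centred Hilbert space sample means. Hence $E\omega\le Cn^{-1/2}$.

With $e=m-m_\theta$ and $e'=m-m_{\theta'}$, conditioning on $X$ gives

$$S(\theta,\theta')=E\big[QQ'\{Qe^2+(Q'-Q)ee'-Q'e'^2\}\big].$$

Both $Q$ and $Q'$ are bounded above and away from zero on $\mathcal B$. Young's inequality for the cross term yields

$$c\|e\|_X^2-C\|e'\|_X^2\le S(\theta,\theta')\le C\|e\|_X^2.$$

For each $\theta$ in the dense set, it follows that

$$c\|\hat m-m\|_X^2-C\|e\|_X^2\le\hat S(\hat\theta,\theta)+\omega\le\sup_{\theta'}\hat S(\theta,\theta')+n^{-1}+\omega\le C\|e\|_X^2+n^{-1}+2\omega.$$

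Take expectations and then the infimum over $\theta$.

(ii) For $N<N_{p,q}$, use a confounded pair from the proof of Theorem 3(i). For large $k$ both members come from $\Theta$ and have modulus less than one, so we may take $Y=\pm1$. The data have the same distribution under the two laws, and both laws charge a curve at which the functionals differ. The minimax risk is thus bounded away from zero.

For the lower bound $n^{-1/2}$, let $f(u)=u/2$ if $p\ge1$, and $f(u)=(1/2)/(1+u/2)$ otherwise. Put $m_\pm=f(\pm\xi)$ and $\epsilon=n^{-1/4}/2$. Let $X$ be the constant curve $\epsilon$ or $-\epsilon$ with equal probabilities, and let $Y=\pm1$. Then $\|m_+-m_-\|_X\ge\epsilon/2$.

Let $\varphi_\pm$ be the densities of $(U_{i1},\ldots,U_{iN})$ given $X=\pm\epsilon$. The times carry no information, and the densities $p_\pm$ of one subject's remaining data satisfy

$$p_+-p_-=\tfrac14y\{f(\epsilon)-f(-\epsilon)\}(\varphi_+-\varphi_-),\qquad p_-\ge\varphi_-/12.$$

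Their chi-squared divergence is at most $C\epsilon^2\{\exp(4N\epsilon^2/\sigma^2)-1\}=O(1/n)$. The divergence between the two samples is therefore bounded, and Le Cam's two-point argument gives risk at least $c\epsilon^2$. Part (i) supplies the matching upper bound. □

*Proof of Theorem 5.* (i) Let $g=b/a$ have degree $r\le N-1$, with $a>0$. For two laws with indices $\eta_0$ and $\eta_1$, the expression

$$(\eta_1-\eta_0)\{a(\eta_0)Y-b(\eta_0)\}$$

has the form (4). Its expectation is zero under the first law. Under the second it is positive unless $\eta_0=\eta_1$ almost surely, because $g$ is strictly increasing. By symmetry the model is identified.

Conversely, suppose that it is identified, and take $m=g(\xi)$. Lemma 4 with $m^{(k)}=g(\xi+1/k)$, together with (F6), shows that $g$ is rational of some degree $r\le N$. Now take $m^{(k)}=g\{\xi+(\xi-1/2)/k\}$, with $x=0$, $v=1$ and nodes on both sides of $1/2$, none equal to it. There is one sign change, so $N\ge r+1$.

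(ii) *Lower bound.* We may assume $R_N(1/2)>0$. Let $0<c<R_N(1/2)$, so that $c<1/2$. Put $\eta_0=(1-c)\xi$ and $\eta_1=\eta_0+c$. Parametrize the segment between the constant curves $-1$ and $1$ by $u=\eta_0$; its interior contains $[-1/2,1/2]$.

Let $b_*/a_*$ be the best approximant on that interval, of degree $N-e$, with $a_*>0$. Take as nodes the $2N+2-e$ alternation points of (F4). If $g(\eta_0)$ and $g(\eta_1)$ were not confounded, Lemma 3 would give $a\ne0$ and $b$ with $a\ge0$ and $|b-ag|\le ca$ at the nodes. The identity

$$(ab_*-ba_*)/a_*=a(b_*/a_*-g)-(b-ag)$$

shows that $ab_*-ba_*$ alternates weakly in sign along the nodes. Its degree is at most $2N-e$, so it vanishes by (F5). The identity then gives $R_N(1/2)\,a\le ca$ at every node. So $a$ has at least $N+2$ zeros, a contradiction. The pair is therefore confounded, and $\Delta_N\ge\kappa c$. Let $c$ increase to $R_N(1/2)$.

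*Upper bound.* Approximation by $g(0)+u/2$ shows that $R_r(1)\le1/2$. Fix $R\in(R_r(1),1)$ and a rational function $h$ of degree at most $r$ with $|g-h|\le R$ on $[-1,1]$. We first move the poles of $h$ away from the interval.

Put $\rho=1-R^2$. Let $h_\rho(\cos\vartheta)$ be the value at $\rho e^{i\vartheta}$ of the Poisson integral of $h(\cos\vartheta)$, and define $g_\rho$ likewise. If $\Phi$ has the Poisson kernel as its density, then $E|e^{i\Phi}-1|^2=2(1-\rho)$. Since $g$ is 1-Lipschitz, $|g-g_\rho|\le2^{1/2}R$. Also $|g_\rho-h_\rho|\le R$, so $|g-h_\rho|\le3R$.

The function $h\{(\zeta+1/\zeta)/2\}$ is invariant under $\zeta\mapsto1/\zeta$. It has no pole on the unit circle and at most $r$ poles outside it, counting infinity. By partial fractions it equals $G(\zeta)+G(1/\zeta)$, where $G=G_1/G_2$ is a ratio of real polynomials of degree at most $r$, and

$$G_2(\zeta)=\prod_{j=1}^r(1-c_j\zeta),\qquad|c_j|<1.$$

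Hence $h_\rho(\cos\vartheta)=2\operatorname{Re}G(\rho e^{i\vartheta})$. It follows that $h_\rho=b/a$ for polynomials of degree at most $r$, with $a(\cos\vartheta)=|G_2(\rho e^{i\vartheta})|^2$. In particular,

$$R^{4r}\le a\le2^{2r}\quad\text{on }[-1,1].\qquad(12)$$

Now take two laws that give the same distribution of the data. Put $\delta=\eta_1-\eta_0$ and $l=2kr$. Since $l+r\le N$, by (4) each of

$$I_0=E\{a(\eta_0)\},\qquad I=E\{a(\eta_0)\delta^l\},\qquad J=E[\delta^{l-1}\{a(\eta_0)Y-b(\eta_0)\}]$$

has the same value under both laws. Under the first law, Hölder's inequality gives $J\le3RI^{1-1/l}I_0^{1/l}$. Under the second, the lower slope bound and the evenness of $l$ give $J\ge\kappa I-3RI^{1-1/l}I_0^{1/l}$. Therefore $(I/I_0)^{1/l}\le6R/\kappa$. By (12), under either law,

$$\|m_1-m_0\|_X\le(E\delta^l)^{1/l}\le\frac{6R}{\kappa}\Big(\frac2{R^2}\Big)^{1/k}\le\frac{12}{\kappa}R^{1-2/k}.$$

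Let $R$ decrease to $R_r(1)$. □
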